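\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\PPP}{\mathcal{P}}
\newcommand{\Expect}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}

\title{Markov-universal prediction from a sum of squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We give a short proof of Vovk's two theorems
  on the existence of Markov-universal prediction strategies.
  One strategy, which averages finitely many predictions on each round,
  covers both the deterministic and the randomized case.
  Its regret is bounded by expanding a square.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

This note is about predicting individual sequences with side information.
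Vovk \cite{vovk} showed that a single strategy can do asymptotically as well
as every rule, continuous or not, that is applied to a quantized signal.
He enumerates a dense set of rules
and merges them with the Weak Aggregating Algorithm \cite{kv}.
This requires infinite mixtures in a Banach space
and an analysis of exponential weights with a varying learning rate.
For randomized rules he also metrizes the probability measures
on a quotient of the prediction space,
uses the separability of that space of measures,
and applies the law of the iterated logarithm.

Our proof needs none of these steps.
Its idea is to compete only with \emph{one constant prediction
on one cell of the quantizer}.
Such competitors are admitted slowly,
so every mixture is finite
and a plain sum of squares bounds all the regrets at once.
Deterministic rules are then handled by summing over cells,
and randomized rules by integrating over the constant.
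The only general results we use are bounded convergence and Chebyshev's inequality,
both in the randomized case.

The ingredients are known.
The sum of squares comes from Blackwell \cite{blackwell}
and from Hart and Mas-Colell's regret matching \cite{hm}
(see \cite{cbl}, Section 2.1, for convex losses).
Our update is that of regret matching${}^+$ \cite{tammelin,tbjb},
with the absolute value in place of the positive part.
Experts that may sleep are studied in \cite{fssw}.
Growing pools of experts appear in \cite{glm}, with restarts,
and in \cite{mm}, where an expert sleeps until it is admitted.
The closest earlier result is Lehrer's \cite{lehrer},
which extends Blackwell's method to infinitely many alternatives,
each active on some of the rounds.
It relies on infinite-dimensional approachability
and is stated for each sequence separately,
whereas we need uniformity over sequences.
Our contribution is to arrange these ideas into a proof of Vovk's theorems
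that uses no prior, learning rate, or restart,
and never approximates a probability measure.

We know of no later proof of the two theorems,
but one could shorten the original by substituting a more recent regret bound.
The analysis in \cite{cz} still needs Hoeffding's lemma
and a step for changing the learning rate.
Theorem 1 of \cite{gse} needs a prior and an estimate for the logarithm,
and here would need a copy of each expert
for each of a sequence of learning rates.
Such substitutions also leave the approximation of randomized rules to be done.

Section \ref{sec:results} states the two theorems,
and Sections \ref{sec:proof-deterministic} and \ref{sec:proof-randomized} prove them.

\section{Main results}
\label{sec:results}

We are given non-empty sets $\X$ of \emph{signals},
$\Gamma$ of \emph{predictions}, and $\Y$ of \emph{observations},
and a \emph{loss function} $\lambda:\Gamma\times\Y\to\mathbb{R}$.
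On round $n=1,2,\ldots$,
Reality reveals $x_n\in\X$,
Predictor chooses $\gamma_n\in\Gamma$,
and Reality reveals $y_n\in\Y$;
Predictor loses $\lambda(\gamma_n,y_n)$.
A \emph{prediction strategy} gives $\gamma_n$
as a function of $x_1,y_1,\ldots,x_{n-1},y_{n-1},x_n$.

Fix an \emph{approximation structure},
that is, idempotent maps $\phi_m:\X\to\X$, $m=1,2,\ldots$,
with $|\phi_m(\X)|=2^m$.
When $\Gamma$ is a topological space,
we call $\lambda$ \emph{equicontinuous} if, for every $g\in\Gamma$,
\[
  \sup_{y\in\Y}\left|\lambda(g',y)-\lambda(g,y)\right|\to0
  \quad\text{as } g'\to g.
\]

\subsection*{Deterministic case}

A prediction strategy is \emph{Markov-universal} if,
for every \emph{rule} $D:\X\to\Gamma$, every $m$, and every $\epsilon>0$,
there is $N_0$ such that
\begin{equation}\label{eq:deterministic}
  \frac1N\sum_{n=1}^N
  \Bigl(\lambda(\gamma_n,y_n)-\lambda\bigl(D(\phi_m(x_n)),y_n\bigr)\Bigr)
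  \le\epsilon
\end{equation}
for all $N\ge N_0$ and all sequences $x_1,y_1,x_2,y_2,\ldots$\,.
The definition in \cite{vovk} is the case $\epsilon=2^{-m}$.

\begin{theorem}\label{thm:deterministic}
  Let $\Gamma$ be a convex set in a real vector space,
  and let $\Gamma$ carry a separable topology.
  If $\lambda$ is bounded, equicontinuous, and convex in the prediction,
  then some prediction strategy is Markov-universal.
\end{theorem}

This contains Theorem 1 of \cite{vovk},
in which $\Gamma$ is a closed convex set in a separable Banach space
(and so is itself separable)
and the equicontinuity is uniform.

\subsection*{Randomized case}

Let $\PPP(\Gamma)$ be the set of Borel probability measures on $\Gamma$.
A \emph{randomized prediction strategy} gives $\gamma_n\in\PPP(\Gamma)$
as a function of $x_1,y_1,\ldots,x_{n-1},y_{n-1},x_n$.
It is \emph{Markov-universal} if,
for every \emph{randomized rule} $D:\X\to\PPP(\Gamma)$,
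every $m$, and every $\epsilon>0$,
there is $N_0$ such that, for all sequences $x_1,y_1,x_2,y_2,\ldots$,
\begin{equation}\label{eq:randomized}
  \Prob\left\{
    \frac1N\sum_{n=1}^N\bigl(\lambda(g_n,y_n)-\lambda(d_n,y_n)\bigr)\le\epsilon
    \text{ for all }N\ge N_0
  \right\}
  \ge1-\epsilon.
\end{equation}
Here $g_n\sim\gamma_n$ and $d_n\sim D(\phi_m(x_n))$
are all drawn independently.
Again \cite{vovk} takes $\epsilon=2^{-m}$.

\begin{theorem}[\cite{vovk}, Theorem 2]\label{thm:randomized}
  Let $\Gamma$ be a separable topological space.
  If $\lambda$ is bounded and equicontinuous,
  then some randomized prediction strategy is Markov-universal.
\end{theorem}

Since $\epsilon$ is arbitrary,
in both proofs we may shift and rescale the loss so that $0\le\lambda\le1$.

\section{Proof of Theorem \ref{thm:deterministic}}
\label{sec:proof-deterministic}

A \emph{cell} is a set $\phi_m^{-1}(a)$ with $m\ge1$ and $a\in\phi_m(\X)$.
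An \emph{expert} is a pair consisting of a cell
and a point of a fixed countable dense subset of $\Gamma$.
List the experts as $(A_1,c_1),(A_2,c_2),\ldots$\,.
Expert $k$ is \emph{awake} on round $n$ if $x_n\in A_k$ and $k\le\sqrt n$.

Each expert has a weight, initially $w_0^{(k)}:=0$.
On round $n$ Predictor outputs
\begin{equation}\label{eq:strategy}
  \gamma_n
  :=
  \frac{\sum_{k\text{ awake}}w_{n-1}^{(k)}c_k}
       {\sum_{k\text{ awake}}w_{n-1}^{(k)}},
\end{equation}
or $c_1$ if the denominator is zero.
After seeing $y_n$ he sets
\[
  r_n^{(k)}
  :=
  \begin{cases}
    \lambda(\gamma_n,y_n)-\lambda(c_k,y_n) & \text{if $k$ is awake},\\
    0 & \text{otherwise},
  \end{cases}
  \qquad
  w_n^{(k)}:=\bigl|w_{n-1}^{(k)}+r_n^{(k)}\bigr|.
\]

\begin{lemma}\label{lem:expert}
  For all $k$ and $N$, and whatever Reality does,
  \begin{equation}\label{eq:expert}
    \sum_{n\le N:\,x_n\in A_k}
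    \bigl(\lambda(\gamma_n,y_n)-\lambda(c_k,y_n)\bigr)
    \le N^{3/4}+k^2.
  \end{equation}
\end{lemma}

\begin{proof}
  Convexity and (\ref{eq:strategy}) give
  \begin{equation}\label{eq:cross}
    \sum_k w_{n-1}^{(k)}r_n^{(k)}\le0
  \end{equation}
  (if the denominator in (\ref{eq:strategy}) is zero, so is every term here).
  At most $\sqrt n$ experts are awake and $|r_n^{(k)}|\le1$,
  so expanding the square gives
  \[
    \sum_k\bigl(w_n^{(k)}\bigr)^2
    =
    \sum_k\bigl(w_{n-1}^{(k)}+r_n^{(k)}\bigr)^2
    \le
    \sum_k\bigl(w_{n-1}^{(k)}\bigr)^2+\sqrt n.
  \]
  After $N$ rounds the sum of squares is therefore at most $N^{3/2}$.
  Since $r_n^{(k)}\le w_n^{(k)}-w_{n-1}^{(k)}$, we obtain
  \[
    \sum_{n=1}^N r_n^{(k)}\le w_N^{(k)}\le N^{3/4}.
  \]
  This sum differs from the one in (\ref{eq:expert})
  only on rounds $n<k^2$, and by at most $1$ on each.
\end{proof}

For a cell $A$ and any $g\in\Gamma$,
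define the worst-case average regret
\[
  R_N(A,g)
  :=
  \sup_{x_1,y_1,\ldots,x_N,y_N}
  \frac1N\sum_{n\le N:\,x_n\in A}
  \bigl(\lambda(\gamma_n,y_n)-\lambda(g,y_n)\bigr).
\]
It is at most $1$,
and it is non-negative because Reality can keep all signals outside $A$.

\begin{lemma}\label{lem:constant}
  For every cell $A$ and every $g\in\Gamma$,
  $R_N(A,g)\to0$ as $N\to\infty$.
\end{lemma}

\begin{proof}
  Let $\delta>0$.
  By density and equicontinuity,
  some expert $k$ has $A_k=A$
  and $\lambda(c_k,y)\le\lambda(g,y)+\delta$ for all $y$.
  By Lemma \ref{lem:expert},
  $R_N(A,g)\le\delta+N^{-1/4}+k^2/N$,
  which is below $2\delta$ for large $N$.
\end{proof}

Now group the rounds according to the value $a=\phi_m(x_n)$.
The left-hand side of (\ref{eq:deterministic}) is at most
\[
  \sum_{a\in\phi_m(\X)}R_N\bigl(\phi_m^{-1}(a),D(a)\bigr).
\]
This finite sum does not depend on Reality's moves
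and tends to $0$ by Lemma \ref{lem:constant}.
Theorem \ref{thm:deterministic} follows.

\section{Proof of Theorem \ref{thm:randomized}}
\label{sec:proof-randomized}

Use the same strategy,
identifying each $c_k$ with the point mass at $c_k$
and writing $\lambda(\gamma_n,y)$ for the mean of $\lambda(\cdot,y)$
under the finitely supported measure $\gamma_n$.
Convexity was used only for (\ref{eq:cross}),
which now holds with equality.
So both lemmas remain true,
with $g$ still ranging over $\Gamma$.
Each $R_N(A,\cdot)$ is continuous, and hence measurable, because
\[
  \left|R_N(A,g')-R_N(A,g)\right|
  \le
  \sup_{y\in\Y}\left|\lambda(g',y)-\lambda(g,y)\right|.
\]

Fix $D$, $m$, and a sequence of Reality's moves, and put
\[
  Z_N:=\sum_{n=1}^N\bigl(\lambda(g_n,y_n)-\lambda(d_n,y_n)\bigr).
\]
On the rounds with $\phi_m(x_n)=a$,
every $d_n$ has the same distribution $D(a)$.
Grouping the rounds as before, we get
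\begin{equation}\label{eq:mean}
  \frac{\Expect Z_N}{N}
  \le
  \sum_{a\in\phi_m(\X)}
  \int_\Gamma R_N\bigl(\phi_m^{-1}(a),g\bigr)\,D(a)(\dd g).
\end{equation}
The right-hand side does not depend on Reality's moves,
and it tends to $0$ by Lemma \ref{lem:constant} and bounded convergence.

To pass from $\Expect Z_N$ to $Z_N$
we apply Chebyshev's inequality along the squares,
as in Rajchman's proof of the strong law of large numbers
(see \cite{chung}, Section 5.1).
Given $\epsilon>0$, let $\delta:=\epsilon/3$.
Choose an integer $I\ge\max(1+\delta^{-3},2/\delta)$
such that the right-hand side of (\ref{eq:mean})
is at most $\delta$ for all $N\ge I^2$.
This choice depends only on $D$, $m$, and $\epsilon$.
The terms of $Z_N$ are independent and lie in $[-1,1]$,
so its variance is at most $N$.
Therefore
\[
  \Prob\left\{Z_{i^2}>2\delta i^2\text{ for some }i\ge I\right\}
  \le
  \sum_{i\ge I}\frac{1}{\delta^2i^2}
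  \le
  \frac{1}{\delta^2(I-1)}
  \le
  \delta.
\]
Outside this event,
take any $N\ge I^2$ and let $i:=\lfloor\sqrt N\rfloor$.
Then $i\ge I$ and $N-i^2\le2i$, so
\[
  Z_N\le Z_{i^2}+2i\le3\delta i^2\le\epsilon N.
\]
This gives (\ref{eq:randomized}) with $N_0:=I^2$
and proves Theorem \ref{thm:randomized}.

\section{Conclusion}
\label{sec:conclusion}

The two theorems assert no rate,
and we chose the strategy for the brevity of its analysis.
The order $\sqrt N$ obtained inside the proof in \cite{vovk}
can be recovered by a small change.
Replace the condition $k\le\sqrt n$ by $k\le n$,
and use $w_{n-1}^{(k)}/k^2$ in place of $w_{n-1}^{(k)}$ in (\ref{eq:strategy}).
The same expansion gives
$\sum_k(w_N^{(k)}/k)^2\le N\sum_k k^{-2}\le2N$,
so the bound in (\ref{eq:expert}) becomes $k\sqrt{2N}+k$.
Exponential weights still have the advantage
that their bound can be made logarithmic in the index of the expert,
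but Markov-universality does not require this.

\end{document}
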